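# The cost of exploration in regression bandits with an unbounded covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bandit processes whose arms are normal regressions through the origin on one observed covariate, which is positive or symmetric and has a known density. Under a regularity condition on its tail, we find the smallest asymptotic regret of a consistent strategy with known horizon $N$, including the constant. For a standard normal covariate, an arm that is never optimal, with slope gap $\Delta$ and error variance $\sigma^2$, costs $\sigma(\sigma+\sqrt{\sigma^2+\Delta^2})\Delta^{-1}\sqrt{2\log N}$. For regular heavier tails it costs $\sigma\sqrt{2\log N}$, whatever the gap. These costs are attained if the variances are known or the covariate has enough mass near zero, but not by any consistent strategy that ignores the horizon. If the covariate stays away from zero and has a Weibull-type or heavier tail, and consistency is required uniformly over $\sigma\le\log N$, unknown variances make the order $\log N/\log\log N$. We find that constant too. Finally, we obtain the first-order Bayes regret of the one-armed model with known reward zero, a normal-gamma prior with finite mean, and a positive covariate with a regular tail lighter than exponential.

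**Keywords** Bandit process · Covariate · Asymptotically optimal strategy · Unknown variance · Bayes regret

## 1 Introduction

A bandit process describes repeated choices among treatments, or arms, whose merits are learned only by using them. Selecting an apparently inferior arm lowers the present payoff, but may expose a mistake that would otherwise persist. The price of learning is measured by the regret, the expected shortfall from the reward available when all distributions are known.

Without covariates this price is well understood. Lai and Robbins (1985) showed that a normal arm with variance $\sigma^2$ and mean $\Delta$ below the best costs asymptotically $2\sigma^2\Delta^{-1}\log N$ over $N$ selections. Their bound can be attained without knowing $N$. An unknown variance changes only the constant (Burnetas and Katehakis 1996; Honda and Takemura 2014; Cowan et al. 2018). For smooth priors the Bayes regret has order $(\log N)^2$ (Lai 1987).

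Covariates were introduced by Woodroofe (1979). In his model, and in that of Sarkar (1991), the unknown arm is best for some subjects, so it is observed often without deliberate experimentation. Goldenshluger and Zeevi (2009, 2013) and Bastani et al. (2021) studied this effect through regret bounds. It gives no help with an arm that is best for nobody.

Liang, Wang and Yi (2013) considered an unknown arm with reward $\beta X+\epsilon$, an unknown error variance and a normal-gamma prior. They sought to describe the balance between information and immediate payoff through an index, whose calculation they found impractical. Their model has a feature that Woodroofe's lacks. The information about $\beta$ in one observation grows like $X^2$, while the loss from a wrong selection grows only like $|X|$. Information is therefore cheapest at extreme covariates, but one has to wait for them.

The closest results concern bounded covariates. Wang, Kulkarni and Poor (2005) proposed postponing experimentation until the most informative covariate appears, which improves the constant of $\log N$. Wu et al. (2018) let the covariate scale the loss but not the information. Following Graves and Lai (1997), Hao et al. (2020) found the optimal constant of $\log N$ for linear models with finitely many covariate values. Their constant does not depend on the probabilities of those values, and they named continuous covariates as an open direction. Zhao et al. (2024) treat unbounded covariates in a nonparametric minimax setting.

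In this paper we determine the price of information for regressions through the origin, with any finite number of arms. The one-armed case is the undiscounted model of Liang et al. (2013) with known reward zero. For normal and regular heavier tails the optimal regret has order $\sqrt{\log N}$, although the optimal arms reveal nothing about the others. Under the conditions stated below, ignorance of the horizon raises the leading constant, and ignorance of the variance can raise the order. We also find the first-order Bayes regret of the one-armed model for light-tailed positive covariates.

Section 2 sets out the model and Section 3 states the results. Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 Notations and model formulation

There are $K\ge2$ arms. At time $n=1,\dots,N$ we observe $X_n$, select an arm $I_n$, and observe and receive $Y_{I_n,n}$, where
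$$Y_{i,n}=\beta_iX_n+\sigma_i\xi_{i,n}.$$
The errors $\xi_{i,n}$ are independent standard normal variables. The $X_n$ are independent copies of $X$, independent of the errors. Throughout, $X$ has a known density, $E|X|<\infty$, and $X$ is either positive or symmetric about zero.

The parameter $\theta=(\beta_i,\sigma_i)_{i\le K}$ has distinct slopes and positive $\sigma_i$. The variances may be known or unknown. We allow one arm to be completely known. The *one-armed model* has $K=2$ and a known arm with slope zero.

The arm with the largest slope is called *extreme*. In the symmetric case, so is the arm with the smallest slope. The unknown arms that are not extreme are *inferior*, and they form the set $\mathcal I$. For $i\in\mathcal I$, let $\Delta_i$ be the distance from $\beta_i$ to the nearest extreme slope, and put
$$g_i=\frac{\Delta_i^2}{2\sigma_i^2}.$$
Selecting arm $i$ at covariate $x$ loses at least $\Delta_i|x|$.

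A strategy specifies a possibly randomized, nonanticipating selection rule for each $N$. It is *horizon-free* if the rule does not depend on $N$. Its regret is
$$R_N(\theta)=E_\theta\sum_{n=1}^N\Big(\max_i\beta_iX_n-\beta_{I_n}X_n\Big).$$

A strategy is *consistent* if $R_N(\theta)\le N^{o(1)}$ for every $\theta$ in the model. When variances are unknown, it is *uniformly consistent* if, for each vector of slopes, this bound holds uniformly over $\max_i\sigma_i\le\log N$. Any regret bound of the form $N^{o(1)}$ times a polynomial in the $\sigma_i$ implies uniform consistency. The requirement prevents a strategy from treating a very slowly growing function of $N$ as a known bound on the variances.

Write $\ell=\log N$. For $s>0$, let $Q(s)$ be the smallest number with $P(|X|>Q(s))=e^{-s}$, and define
$$\Psi(s)=\int_1^s\frac{du}{Q(u)}.$$
Each theorem uses some of the following conditions.

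**(A1)** $Q$ is regularly varying at infinity and $Q(s)=o(\sqrt s)$.

**(A2)** There is $\lambda\in[0,\infty)$ such that, for every $\varepsilon>0$,
$$x^{-2}\log P\big(x\le|X|\le(1+\varepsilon)x\big)\to-\lambda\qquad(x\to\infty).$$

**(A3)** $y^2\log P(|X|\le y)\to0$ as $y\downarrow0$.

**(A4)** $a=\operatorname{ess\,inf}|X|>0$, and $-\log P(x\le|X|\le2x)=x^{p+o(1)}$ as $x\to\infty$, for some $p\in[0,\infty)$.

Bounded covariates satisfy (A1). The standard normal law satisfies (A2) with $\lambda=1/2$. The exponential, gamma, lognormal and Pareto laws satisfy (A2) with $\lambda=0$. Under (A2) we have $s/Q(s)^2\to\lambda$, and hence $\Psi(s)/\sqrt s\to2\sqrt\lambda$.

## 3 Main results

By time $e^s$, a consistent strategy needs about $s$ units of information on each inferior arm. The largest covariate seen by then is about $Q(s)$. A selection at $x$ buys $g_ix^2$ units at the price $\Delta_i|x|$. The cheapest way to meet all these deadlines turns out to cost
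$$H_i(N)=A_i+\sqrt{A_i^2+2\sigma_i^2\log N},\qquad A_i=\frac{\sigma_i^2}{\Delta_i}\Psi(\log N).$$

**Theorem 1** *Assume (A1) or (A2).*

*(a) Every consistent strategy, even one that knows the variances, satisfies*
$$R_N(\theta)\ge(1-o(1))\sum_{i\in\mathcal I}H_i(N)\quad\text{for every }\theta.$$
*Without either tail condition, this holds with $\sigma_i\sqrt{2\log N}$ in place of $H_i(N)$.*

*(b) If the variances are known, or if (A3) holds, there is a strategy such that*
$$R_N(\theta)=(1+o(1))\sum_{i\in\mathcal I}H_i(N)+o\big(\sqrt{\log N}\big)\quad\text{for every }\theta.$$
*With unknown variances it can be taken uniformly consistent.*

Put $\varphi(r)=(1+\sqrt{1+r})/\sqrt r$, a decreasing function with $\varphi(\infty)=1$. Then
$$H_i(N)\sim\frac{\Delta_i\Psi(\ell)}{g_i}\ \text{ under (A1)},\qquad H_i(N)\sim\sigma_i\,\varphi(g_i/\lambda)\sqrt{2\ell}\ \text{ under (A2)},\tag{1}$$
where $g_i/0=\infty$. The main examples are as follows.

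| Covariate | Asymptotic cost of an inferior arm |
|---|---|
| Bounded, with largest magnitude $x_0$ | $2\sigma^2(\Delta x_0)^{-1}\log N$ |
| Tail $\exp(-x^p)$, $p>2$ | $\frac{2p}{p-1}\sigma^2\Delta^{-1}(\log N)^{1-1/p}$ |
| Standard normal or half-normal | $\sigma\big(\sigma+\sqrt{\sigma^2+\Delta^2}\big)\Delta^{-1}\sqrt{2\log N}$ |
| Exponential, gamma or lognormal | $\sigma\sqrt{2\log N}$ |

The first row is the classical answer. In the last two rows, a few large observations account for almost all of the cost. Their sizes must be matched to the horizon, as the next result shows.

**Theorem 2** *Assume (A2). Every consistent horizon-free strategy satisfies, for every $\theta$,*
$$\limsup_{N\to\infty}\frac{R_N(\theta)}{\sqrt{2\log N}}\ge\sum_{i\in\mathcal I}\sigma_i\,h(g_i/\lambda),\qquad h(r)=\min_{0<u\le r}\frac{2\sqrt u}{\log(1+u)}.$$
*Here $h(r)>\varphi(r)$ for every $r\in(0,\infty]$, and $h(\infty)=2.485\ldots$.*

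Under (A3) the variances can be learned almost free of charge at covariates near zero. Under (A4), each degree of freedom for $\sigma_i^2$ costs at least $a\Delta_i$, and this becomes the dominant expense.

**Theorem 3** *Assume (A4) and unknown variances. Every uniformly consistent strategy satisfies, for every $\theta$,*
$$R_N(\theta)\ge\Big(2a\max\{1,p\}\sum_{i\in\mathcal I}\Delta_i+o(1)\Big)\frac{\log N}{\log\log N}.$$
*There is a uniformly consistent strategy for which equality holds at every $\theta$.*

For example, let $X$ be one plus a standard half-normal variable, and let $\mathcal I$ be nonempty. With known variances the optimal regret has order $\sqrt{\log N}$. With unknown variances, the optimum among uniformly consistent strategies is asymptotic to $4\sum_{i\in\mathcal I}\Delta_i\log N/\log\log N$.

We now take the one-armed model with the prior of Liang et al. (2013). The precision $\sigma^{-2}$ is gamma with shape $\mu_0$ and rate $\nu_0$. Given $\sigma$, the slope is normal with mean $\beta^{(0)}$ and variance $\sigma^2/M$. We assume $\mu_0>1/2$, which is equivalent to $E|\beta|<\infty$. Let $\mathcal R_N$ be the minimal Bayes regret, so that the optimal expected total reward is $N\,E(X)E(\beta^+)-\mathcal R_N$ when $X>0$.

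Fix $\varepsilon\in(0,1/10]$ and consider the following strategy. Select the unknown arm in the first $\lceil\ell\log\ell\rceil$ rounds, and let $\hat\sigma^2$ be their residual mean square. Afterwards, let $\hat\beta$ be the current least squares slope and $S$ the sum of the squared covariates at which the arm has been selected. Select it at time $n$ exactly when
$$\hat\beta\ge0\quad\text{or}\quad X_n\ge Q(1+Z),\qquad Z=(1-3\varepsilon)\frac{S\hat\beta^2}{2\hat\sigma^2}.\tag{2}$$
This resembles the probability matching of Thompson (1933), with the rank of the covariate replacing the random draw.

**Theorem 4** *In the one-armed model with this prior, let $X>0$ and let $Q$ be regularly varying with index $\gamma\in[0,1)$. Then*
$$\mathcal R_N\sim\frac{c_0}{(1-\gamma)(2-\gamma)}\,\frac{(\log N)^2}{Q(\log N)},$$
*where*
$$c_0=\sqrt{\frac M{2\pi}}\;\frac{\Gamma(\mu_0-\frac12)}{\Gamma(\mu_0)}\;\frac{\nu_0^{\mu_0}}{\big(\nu_0+M(\beta^{(0)})^2/2\big)^{\mu_0-1/2}}.$$
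*Strategy (2) attains this value if $\varepsilon\to0$ sufficiently slowly.*

For a standard half-normal covariate this gives $\mathcal R_N\sim\frac{2\sqrt2}{3}c_0(\log N)^{3/2}$.

We close with two consequences. The first describes who pays for the information when tails are heavy.

**Corollary 1** *Assume (A2) with $\lambda=0$, and let a consistent strategy attain the bound of Theorem 1 at $\theta$. For each $i\in\mathcal I$ and $\varepsilon>0$, with probability tending to one, a single selection of arm $i$ loses at least $(1-\varepsilon)\sigma_i\sqrt{2\log N}$.*

*Proof* Let $D_i$ and $S_i$ be the sums of $|X_n|$ and $X_n^2$ over the selections of arm $i$, and put $T_i=D_i\sqrt{g_i/\ell}$. By Lemma 1 in the Appendix,
$$T_i\ge\sqrt{g_iS_i/\ell}\ge1-o_P(1).$$
Since $R_N\ge\sqrt{2\ell}\sum_i\sigma_iET_i$, attaining the bound forces $T_i\to1$ in probability. The largest selected magnitude is at least $S_i/D_i\ge(1-o_P(1))\sqrt{\ell/g_i}$. Multiply by $\Delta_i$. □

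The second shows that the normal-gamma prior itself enforces the expense found in Theorem 3.

**Corollary 2** *Under (A4) and the assumptions of Theorem 4, a Bayes optimal strategy obeys the lower bound of Theorem 3 at every $(\beta,\sigma)$ with $\beta<0$.*

*Proof* The set of alternatives in Lemma 3 of the Appendix has prior probability at least $\ell^{-C}$ for some $C$. Since $\mathcal R_N=O(\ell^2)$, one of these alternatives has regret $O(\ell^{C+2})$. Thus Lemma 3 applies for every small $\varepsilon$. □

## 4 Conclusion

In a regression bandit, the tail of the covariate distribution sets the price of learning a slope. Its behaviour near zero sets the price of learning a variance. Either price can dominate the regret.

Corollary 1 is a caution for covariate adjusted designs of clinical trials. With heavy tails, minimizing total regret places almost the whole cost of testing an inferior treatment on one subject.

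The results are first-order asymptotics, and the strategies used for Theorems 1 and 3 are not tuned for moderate horizons. Theorem 2 is a lower bound only. We have not treated intercepts, a nonzero constant known reward, or vector covariates. In those models the boundary between optimal arms must also be estimated, which adds a further cost.

## Appendix: Proofs of results

The letters $c,C$ denote positive constants that do not depend on $N$. They may depend on the small parameters $\varepsilon$ and $\delta$.

Fix $b>0$ with $P(X\ge b)\ge1/3$. Let $G_n$ be the event that at least $n/4$ of the first $n$ covariates are at least $b$. By Hoeffding's inequality, $P(G_n^c)\le e^{-cn}$.

Suppose that $Q$ is regularly varying with index $\gamma<1$. Karamata's theorem (Bingham et al. 1987) gives
$$\Psi(s)\sim\frac{s}{(1-\gamma)Q(s)},$$
so $\Psi$ is regularly varying with index $1-\gamma$. Also $Q(s)\le Cs$ for $s\ge1$, and therefore
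$$E\big[|X|^k;|X|\ge Q(s)\big]=\int_s^\infty Q(u)^ke^{-u}du\le Cs^ke^{-s},\qquad s\ge1,\ k=1,2.\tag{3}$$

For a given inferior arm we drop the subscript $i$. Let $D_n$ and $S_n$ be the sums of $|X_t|$ and $X_t^2$ over its selections up to time $n$. In the lower bounds we may assume, by symmetry, that its nearest extreme slope is the largest slope.

The first lemma applies the change of measure of Lai and Robbins (1985) at many intermediate times. It allows $\theta$ to vary with $N$, as Theorem 4 requires.

**Lemma 1** *Let $1/\varepsilon\ge10$ be an integer. Along a sequence of horizons $N\to\infty$, let arm $i$ be inferior under $\theta=\theta_N$. Let $L\le\ell$ satisfy $L\to\infty$ and $\log(Ng)=L+o(L)$. Let $\theta'$ be obtained by placing $\beta_i$ a distance $\eta\Delta$ beyond the nearest extreme slope, where $\eta=\eta_N\in[\varepsilon/20,\varepsilon/10]$. Suppose that $\Delta\sigma^{-2}R_N(\theta')\le e^{o(L)}$.*

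*Then, with $P_\theta$-probability tending to one, arm $i$ is selected at some times $t_1<\dots<t_m\le N$ for which the numbers*
$$x_k=|X_{t_k}|,\qquad w_0=4\varepsilon L,\qquad w_k=w_{k-1}+gx_k^2$$
*satisfy $w_{m-1}<L\le w_m$ and $t_k\le Ne^{w_{k-1}-L}$. If $Q$ is regularly varying with index less than one, we may also require $x_k\le Q(w_{k-1})$.*

*Proof* Put $n_0=0$ and $n_j=\lfloor Ne^{(j\varepsilon-1)L}\rfloor$ for $1\le j\le1/\varepsilon$. For $j\ge1$ we have $n_j\to\infty$ and $gn_j=e^{j\varepsilon L+o(L)}$. We first show that, with probability tending to one,
$$gS_{n_j}\ge(j-1)\varepsilon L\quad\text{for all }j.\tag{4}$$

Fix $j\ge2$, write $n=n_j$, and let $F=G_n\cap\{gS_n<(j-1)\varepsilon L\}$. On $F$, the arm is selected at no more than $L/(gb^2)\le n/8$ of the covariates that are at least $b$. Under $\theta'$, each of the remaining such covariates causes a loss of at least $\eta\Delta b$. Hence
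$$P_{\theta'}(F)\le\frac{8R_N(\theta')}{\eta\Delta bn}\le e^{-j\varepsilon L+o(L)}.$$

Let $\Lambda_n$ be the log likelihood ratio of $\theta$ to $\theta'$. Under $\theta$, the difference $\Lambda_n-(1+\eta)^2gS_n$ is a sum of conditionally centred normal increments, with total conditional variance at most $8gS_n$. The exponential martingale inequality gives
$$P_\theta\big(F,\ \Lambda_n>(1+\eta)^2gS_n+\varepsilon L/3\big)\le e^{-\varepsilon^2L/144}.$$
On the rest of $F$ we have $\Lambda_n\le(j-1+0.3+1/3)\varepsilon L$. Changing measure yields
$$P_\theta(F)\le e^{-\varepsilon^2L/144}+e^{-\varepsilon L/3+o(L)}\to0,$$
which proves (4).

If $Q$ is regularly varying with index less than one, discard every round $t\in(n_{j-1},n_j]$ with $|X_t|>Q((j+1)\varepsilon L)$. By (3), the expected sum of $gX_t^2$ over discarded rounds is at most $e^{-\varepsilon L+o(L)}$. So this sum is at most one with probability tending to one. For other $Q$, discard nothing.

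List the remaining selections of the arm in order. If $t_k\in(n_{j-1},n_j]$, then (4) gives
$$w_{k-1}\ge4\varepsilon L+(j-2)\varepsilon L-1\ge(j+1)\varepsilon L.$$
This proves the bounds on $t_k$ and $x_k$. By (4) with $j=1/\varepsilon$, the sequence $w_k$ reaches $L$. End the list when it first does. □

For fixed $\theta$ and a consistent strategy, Lemma 1 applies with $L=\ell$.

*Proof (of Theorem 1(a))* We have $R_N\ge\sum_i\Delta_iED_{i,N}$, so it suffices to bound $\sum_kx_k$ on the event in Lemma 1.

Under (A1), let $\gamma\le1/2$ be the index of $Q$. Since $Q$ is increasing,
$$\sum_kx_k\ge\sum_k\frac{x_k^2}{Q(w_{k-1})}\ge\frac1g\int_{4\varepsilon L}^L\frac{dw}{Q(w)}=\big(1-(4\varepsilon)^{1-\gamma}+o(1)\big)\frac{\Psi(L)}g.\tag{5}$$

In the other cases, put $u_k=(w_k-w_{k-1})/w_{k-1}$. Then
$$\sqrt g\,x_k=\varphi(u_k)\big(\sqrt{w_k}-\sqrt{w_{k-1}}\big).$$
We always have $\varphi(u_k)\ge1$. Under (A2) with $\lambda>0$ we have $Q(s)\sim\sqrt{s/\lambda}$, so $u_k\le g/\lambda+o(1)$ uniformly in $k$. Summing gives
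$$\Delta\sum_kx_k\ge\big(\varphi(g/\lambda)-o(1)\big)(1-2\sqrt\varepsilon)\,\sigma\sqrt{2\ell}.$$
The same bound holds for every covariate law with $1$ in place of $\varphi(g/\lambda)$. Let $\varepsilon\to0$ and use (1). □

*Proof (of Theorem 2)* Suppose that $R_n(\theta)\le C_1\sqrt{2\log n}$ for all large $n$. For an inferior arm, write $D(s)=D_{\lfloor e^s\rfloor}$ and
$$F=\int_{4\varepsilon\ell}^{\ell}D(s)s^{-3/2}ds+2D(\ell)\ell^{-1/2}.$$
Because the strategy is horizon-free, the assumed bound applies at every intermediate time. Hence
$$\sum_i\Delta_iEF_i\le\sqrt2\,C_1\Big(\log\frac1{4\varepsilon}+2\Big).$$

On the event in Lemma 1, $x_k$ is counted in $D(s)$ for all $s\ge w_{k-1}$. With $u_k$ as above,
$$\sqrt g\,F\ge\sum_k2\sqrt{u_k}\ge\big(h(g/\lambda)-o(1)\big)\sum_k\log(1+u_k)\ge\big(h(g/\lambda)-o(1)\big)\log\frac1{4\varepsilon}.$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $C_1\ge\sum_i\sigma_ih(g_i/\lambda)$.

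The function $2\sqrt u/\log(1+u)$ tends to infinity at $0$ and at $\infty$, so its minimum is attained. It exceeds $\varphi(u)$ because $\log\sqrt{1+u}<\sqrt{1+u}-1$. Thus $h(r)>\varphi(r)$. The unrestricted minimum occurs at $u=3.92\ldots$. □

For the upper bounds we use a pilot sample, a plan that is checked as it proceeds, and a recovery rule. This three-part structure is borrowed from Lattimore and Szepesvári (2017).

Fix $\varepsilon\in(0,1/10]$. Let $\Theta_\varepsilon$ be the compact set on which $|\beta_i|\le1/\varepsilon$, $\varepsilon\le\sigma_i\le1/\varepsilon$, and any two slopes differ by at least $\varepsilon$. Put
$$s_j=\ell(1+\varepsilon)^{j-J},\qquad 0\le j\le J,$$
where $J=O(\log\ell)$ is the largest integer for which $s_0\ge\ell^{1/4}$. Run the following steps until time $N$.

1. **Pilot.** Select each arm $\lceil\ell^{1/3}\rceil$ times. Form $\tilde\theta$ from the least squares slopes and residual mean squares, using true values for known quantities. If $\tilde\theta\notin\Theta_\varepsilon$, go to step 4. Otherwise call the extreme arms of $\tilde\theta$ the *leaders*. Give each arm that is inferior under $\tilde\theta$ a list of intervals, called *windows*, for each $j$. The lists depend on the data only through $\tilde\theta$ and are specified below.

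2. **Blocks.** Block $j=0,\dots,J$ has one segment of length $\lceil e^{(1+2\varepsilon)s_j}\rceil$ for each arm. In the segment of arm $i$, go through its list in order. For each window, wait for a covariate with magnitude in that window and select arm $i$ once. In the symmetric case, require also the sign for which the leader nearest to arm $i$ is best under $\tilde\theta$. In all other rounds, select the arm that is best under $\tilde\theta$.

3. **Checks.** After block $j$, use each unknown arm's observations from blocks $0,\dots,j$ to compute its sum of squared covariates $S$, its slope estimate $\hat\beta$, and its residual mean square $\hat\sigma^2$ on $d$ degrees of freedom. With $u=(1+4\varepsilon)s_j$, form the interval centred at $\hat\beta$ whose squared half-width is
$$\frac{2\sigma^2u}S\ \text{ (known variance)},\qquad\frac{d\hat\sigma^2(e^{2u/d}-1)}S\ \text{ (unknown variance)}.$$
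An undefined interval is taken to be $\mathbb R$, and a known arm has a one-point interval. Continue if all lists were completed and the upper leader's interval lies strictly above all others. In the symmetric case, the lower leader's interval must also lie strictly below all others. Otherwise go to step 4.

4. **Recovery.** Select each arm $\lceil\exp(\ell^{1/5})\rceil$ times. From then on, select the best arm according to the least squares slopes from these observations.

Block $J$ is longer than $N$, so the strategy is defined up to the horizon. A tilde marks a quantity computed from $\tilde\theta$. We need two properties of the lists.

**(L1)** Each list has at most $\ell^2$ windows, all contained in $[0,\ell]$. Each window in block $j$ contains $|X|$ with probability at least $e^{-(1+\varepsilon)s_j}$.

**(L2)** Whatever covariates are selected from an arm's windows in blocks $0,\dots,j$, we have $\tilde gS\ge(1+5\varepsilon)s_j$ if the variance is known. If it is unknown, we have
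$$d\ge\ell^{2/9}\quad\text{and}\quad\frac d2\log\Big(1+\frac{2\tilde gS}d\Big)\ge(1+5\varepsilon)s_j.$$

Let $\Sigma_i(\tilde\theta)$ be the sum of the right endpoints of all windows of arm $i$.

**Lemma 2** *Suppose that (L1) and (L2) hold on $\Theta_\varepsilon$ for all large $N$. For each sufficiently small $\delta>0$, uniformly in $\theta\in\Theta_{2\varepsilon}$,*
$$R_N(\theta)\le\sup_{\|\tilde\theta-\theta\|_\infty\le\delta}\ \sum_{i\in\mathcal I}(\tilde\Delta_i+2\delta)\Sigma_i(\tilde\theta)+O(\ell^{1/3}).$$
*Also $R_N(\theta)\le N^{o(1)}$, uniformly over slopes allowed in $\Theta_{2\varepsilon}$ and $\max_i\sigma_i\le\ell$.*

*Proof* Imagine that the blocks are run without interruption. Given the pilot and the covariates, all selections are then fixed, so the usual normal and chi-squared laws apply.

Each interval misses its slope with probability at most $e^{-u}$. With known variance this is the normal tail bound. With unknown variance, a miss means that a Beta$(d/2,1/2)$ variable is below $e^{-2u/d}$. This law stochastically dominates Beta$(d/2,1)$, whose distribution function is $y^{d/2}$, so the same bound holds.

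Block $j+1$ can be entered with wrong leaders only if some interval missed after block $j$. The expected loss from wrong leaders in blocks $1,\dots,J$ is therefore at most
$$C\sum_j\exp\{(1+2\varepsilon)(1+\varepsilon)s_j-(1+4\varepsilon)s_j\}=o(1),$$
whatever the variances. The pilot costs $O(\ell^{1/3})$. The lists cost $O(\ell^4)$. Wrong leaders in block 0 cost at most $C\exp(2\ell^{1/4})$ in conditional expectation.

Recovery, with $n=\lceil\exp(\ell^{1/5})\rceil$ observations per arm, misorders the slopes with probability at most $Ce^{-cn/\ell^2}=o(1/N)$ when all $\sigma_i\le\ell$. Its conditional expected cost is thus $O(\exp(\ell^{1/5}))$. This proves the last assertion.

Now let $\theta\in\Theta_{2\varepsilon}$ and $\delta<\varepsilon/2$. The event $\|\tilde\theta-\theta\|_\infty>\delta$ has probability at most $C\exp(-c\ell^{1/3})$. By the preceding bounds, it adds $o(1)$ to the regret after the pilot. Outside this event, $\tilde\theta\in\Theta_\varepsilon$, the leaders are right, and the lists cost at most the stated supremum. It remains to bound the probability of recovery.

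By (L1), a list is left incomplete with probability at most $\ell^2\exp(-ce^{\varepsilon s_j}/\ell^2)$. Each leader has $S,d\ge ce^{s_j}$ at check $j$, except with probability $C\exp(-ce^{s_j})$. By (L2), every inferior arm has $S\ge c\ell^{1/4}$, and also $d\ge\ell^{2/9}$ if its variance is unknown.

Normal and chi-squared tail bounds now show that, except with probability $C\exp(-c\ell^{2/9})$, all lists are completed and all estimates $\hat\beta,\hat\sigma$ used in the checks are within $\delta$ of the truth. On this event the leaders' half-widths tend to zero.

For an inferior arm, (L2) and the convexity of the exponential function bound the squared half-width by
$$\frac{1+4\varepsilon}{1+5\varepsilon}\,\frac{\hat\sigma^2}{\tilde\sigma^2}\,\tilde\Delta^2,$$
where the variance ratio is replaced by one if the variance is known. For small $\delta$ this is less than $(\Delta-3\delta)^2$, so every check passes. Recovery therefore contributes at most $C\exp(\ell^{1/5}-c\ell^{2/9})=o(1)$. □

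*Proof (of Theorem 1(b))* Put $g'=\tilde g/(1+7\varepsilon)$. We first construct lists for which $g'S\ge s_j$ after block $j$. All estimates below are uniform on $\Theta_\varepsilon$.

Assume (A1). In block $j$, use the window $[Q(s_j),(1+\varepsilon)Q(s_j)]$, repeated
$$\Big\lceil\frac{s_j-s_{j-1}}{g'Q(s_j)^2}\Big\rceil$$
times, where $s_{-1}=0$. Regular variation gives $Q((1+\varepsilon)s)\le(1+\varepsilon)Q(s)$ for large $s$. The window thus has probability at least $e^{-s_j}-e^{-(1+\varepsilon)s_j}$, and (L1) holds. Clearly $g'S\ge s_j$. Since $\sum_jQ(s_j)=o(\sqrt\ell)$,
$$\Sigma\le(1+\varepsilon)\Psi(\ell)/g'+o(\sqrt\ell).\tag{6}$$

Assume (A2) instead. Put
$$r=\frac{g'}{\lambda+\varepsilon},\qquad\tau_k=\ell(1+r)^{-k},\qquad y_k=\sqrt{\frac{\tau_k}{\lambda+\varepsilon}},$$
so that $g'y_k^2=\tau_{k-1}-\tau_k$. Let $k^*$ be the largest $k$ with $\tau_k\ge s_0$. For $1\le k\le k^*$, place the window $[y_k,(1+\varepsilon)y_k]$ in the first block with $s_j\ge\tau_k$. By (A2) its probability is at least $e^{-\tau_k}\ge e^{-s_j}$ for large $N$.

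Add to block 0 a fixed window $[b,b']$ of positive probability, repeated $\lceil\tau_{k^*}/(g'b^2)\rceil=O(\ell^{1/4})$ times. If $k\ge1$ is the least index with $\tau_k\le s_j$, telescoping gives $g'S\ge\tau_{k-1}\ge s_j$ after block $j$. Summing the geometric series of the $y_k$ gives
$$\Sigma\le(1+\varepsilon)\varphi(r)\sqrt{\ell/g'}+O(\ell^{1/4}).\tag{7}$$

With known variances, (L2) holds in both cases. With unknown variances, add to block $j$ the window $[0,\varepsilon^3s_j^{-1/2}]$, repeated $\lceil2s_j/\varepsilon\rceil+1$ times. By (A3) its probability is $e^{-o(s_j)}$. Now $d\ge2s_j/\varepsilon$. With $z=(1+7\varepsilon)s_j\le\tilde gS$,
$$\frac d2\log\Big(1+\frac{2\tilde gS}d\Big)\ge z-\frac{z^2}d\ge(1+5\varepsilon)s_j.$$
So (L2) holds again. The added windows increase $\Sigma$ by at most $3\varepsilon^2\sum_j\sqrt{s_j}\le9\varepsilon\sqrt\ell$.

Combine Lemma 2 with (1), (6) and (7). For each integer $k\ge1$ we can choose $\varepsilon_k$, and then $N_k$, so that for $N\ge N_k$ the strategy with parameter $\varepsilon_k$ satisfies
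$$R_N(\theta)\le(1+1/k)\sum_{i\in\mathcal I}H_i(N)+\sqrt\ell/k\quad\text{on }\Theta_{1/k}.$$
We can also require $R_N\le N^{1/k}$ for the same slopes and all $\sigma_i\le\ell$. Take the $N_k$ strictly increasing and use $\varepsilon_k$ for $N_k\le N<N_{k+1}$. Every $\theta$ lies in $\Theta_{1/k}$ for all large $k$. Together with part (a), this proves the result. □

The lower bound with unknown variances uses alternatives whose variance grows with $N$. Put $\kappa=1/\max\{1,p\}$.

**Lemma 3** *Assume (A4), and fix $\theta$, an inferior arm and $\varepsilon\in(0,1/10]$. Let $\theta'=\theta'_N$ differ from $\theta$ only in that arm. Suppose that its new slope lies between $\Delta$ and $2\Delta$ beyond the nearest extreme slope, that $\sigma'^2\in[\ell^{\kappa+2\varepsilon},2\ell^{\kappa+2\varepsilon}]$, and that $R_N(\theta')\le N^{o(1)}$. Then*
$$P_\theta(D_N\le ak_0)\to0,\qquad k_0=\frac{2(1-\varepsilon)\ell}{(\kappa+2\varepsilon)\log\ell}.$$

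*Proof* On $\{D_N\le ak_0\}$ the arm is selected at most $k_0=o(\ell)$ times. Let $F$ be the part of this event on which three further conditions hold: $G_N$ occurs, every selected magnitude is at most $\ell^{\kappa+\varepsilon}$, and the selected errors satisfy $\sum\xi^2\le\ell$.

These conditions remove $P_\theta$-probability $o(1)$. For $p\le1$, the bound on the magnitudes follows from $D_N\le ak_0$. For $p>1$, summing (A4) over dyadic intervals gives $NP(|X|>\ell^{1/p+\varepsilon})\to0$. The bound on the errors follows from Markov's inequality.

On $F$ we have $S_N\le\ell^{1+\kappa+\varepsilon}$. Hence the log likelihood ratio of $\theta$ to $\theta'$ is at most
$$k_0\log\frac{\sigma'}\sigma+\frac{9\Delta^2S_N+\sigma^2\ell}{\sigma'^2}\le(1-\varepsilon+o(1))\ell.$$
Under $\theta'$, the loss on $F$ is at least $\Delta b(N/4-k_0)$, so $P_{\theta'}(F)\le N^{-1+o(1)}$. It follows that $P_\theta(F)\le N^{-\varepsilon+o(1)}$. □

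*Proof (of Theorem 3)* In Lemma 3 we have $\sigma'\le\ell$ for large $N$, so the lemma applies to every uniformly consistent strategy. Sum over the inferior arms and let $\varepsilon\to0$. This gives the lower bound.

For the upper bound, use the window $[a,(1+\varepsilon)a]$ so that its total number of occurrences in blocks $0,\dots,j$ is
$$m_j=\Big\lceil\frac{2(1+9\varepsilon)s_j}{\kappa\log s_j}\Big\rceil.$$
Put $y_j=s_j^{(1-\varepsilon)\kappa}$. Add to block $j$ the window $[y_j,2y_j]$, repeated $\lceil s_j/(y_j\log^2s_j)\rceil$ times. Since $(1-\varepsilon)\kappa p<1$, condition (A4) gives (L1).

After block $j$ we have $d\ge m_j\ge\ell^{2/9}$ and $S\ge s_jy_j/\log^2s_j$. The logarithmic expression in (L2) increases with $d$, so it is at least
$$\frac{m_j}2\log\frac{2\tilde gS}{m_j}\ge(1+9\varepsilon)(1-\varepsilon-o(1))s_j\ge(1+5\varepsilon)s_j.$$
Thus (L2) holds. Finally,
$$\Sigma\le(1+\varepsilon)am_J+O(\ell/\log^2\ell).$$
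Apply Lemma 2 and choose $\varepsilon_k,N_k$ as in the proof of Theorem 1(b). □

*Proof (of Theorem 4)* Let $f_\sigma$ be the conditional density of $\beta/\sigma$ given $\sigma$. It is normal with mean $\beta^{(0)}/\sigma$ and variance $1/M$, so it is bounded uniformly in $\sigma$. Direct integration gives
$$E[\sigma f_\sigma(0)]=c_0,\qquad E[\sigma(1+\beta^2/\sigma^2)]<\infty.$$
We must show that $\mathcal R_N\sim c_0\ell\Psi(\ell)/(2-\gamma)$.

*Upper bound.* Strategy (2) is unchanged when the rewards are rescaled. Its regret is therefore $\sigma\rho_N(\beta/\sigma)$ for some function $\rho_N$. Take $\sigma=1$ and $\beta=\pm z$ with $z>0$. The constants below do not depend on $z$. Trivially $\rho_N(\pm z)\le CNz$.

The initial rounds cost $O(z\ell\log\ell)$. Let $G$ be the event that they end with $|\hat\sigma^2-1|\le\varepsilon$ and $S\ge\ell$. Then $P(G^c)\le Ce^{-c\ell\log\ell}$, so the later rounds cost $O(z)$ on $G^c$. We work on $G$ from now on.

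Let $W$ be a Brownian motion independent of the covariates. Realize the error at a selection with covariate $x$ as $(W(S+x^2)-W(S))/x$. Then $\hat\beta=\beta+W(S)/S$ at all times.

Call a round *misled* if $\hat\beta<0<\beta$ or $\beta<0\le\hat\beta$. In such a round, $|W(S)|\ge S\max\{z,|\hat\beta|\}$. Consequently
$$Z\le(1-2\varepsilon)\frac{W(S)^2}{2S}\le(1-\varepsilon)\frac{W(S)^2}{2S}-\frac{\varepsilon z^2S}2.$$

In every round, the conditional probability of a selection with $X_n\ge Q(1)$ is at least $e^{-1-Z}$. So the expected number of misled rounds is at most the expected sum of $e^{1+Z}$ over the misled rounds that end in such a selection. Only a bounded number of these selections can start with $S\in[k,k+1)$. The expected number of misled rounds is therefore at most
$$C\sum_{k\ge\lfloor\ell\rfloor}e^{-\varepsilon z^2k/2}\,E\exp\Big\{\frac{1-\varepsilon}{2k}\max_{t\le k+1}W(t)^2\Big\}\le\frac C{z^2}.$$
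The expectations here are bounded by the reflection principle, because $(1-\varepsilon)(k+1)/k\le1-\varepsilon/2$. Misled rounds thus cost $O(1/z)$. For $\beta>0$ there is no other loss.

Now let $\beta=-z$ with $L=\log(Nz^2)\ge0$. It remains to bound the cost of selections made with $\hat\beta<0$, all of which have $X_n\ge Q(1)$. Put $x^*=Q(1+(1+\varepsilon)L)$. By (3), covariates of size at least $x^*$ cost at most $CzNe^{-L}=C/z$ in expectation. We now count only smaller covariates.

Let $v=z^2S/2$, evaluated just before a selection, and define
$$U=\sup\{z^2t/2:|W(t)|\ge\varepsilon zt\}.$$
By Brownian scaling, the law of $U$ does not depend on $z$. Its mean is finite, since the last crossing time of a linear boundary has an exponentially bounded tail. The selected covariates with $v\le U$ sum to at most $2U/(z^2Q(1))+x^*$.

If $v>U$, then $|\hat\beta|\ge(1-\varepsilon)z$, so $Z\ge\alpha v$ with $\alpha=1-6\varepsilon$. List these selections in order, with covariates $x_k$ and levels $v_k$ for $k=1,\dots,m$. Put $q_k=Q(1+\alpha v_k)$. Then $q_k\le x_k<x^*$, which implies $\alpha v_k<(1+\varepsilon)L$. Also $v_{k+1}-v_k\ge z^2x_k^2/2$. For $k<m$,
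$$x_k\le\frac{x_k^2}{q_{k+1}}+x^*\Big(1-\frac{q_k}{q_{k+1}}\Big)\le\frac2{z^2}\int_{v_k}^{v_{k+1}}\frac{dv}{Q(1+\alpha v)}+x^*\log\frac{q_{k+1}}{q_k}.$$

Sum over $k$ and add $x_m\le x^*$. Since $\gamma<1$, we have $x^*\{1+\log(x^*/Q(1))\}\le C(1+L)$. Collecting all the terms gives
$$\rho_N(-z)\le\frac2{\alpha z}\Psi\big(1+(1+\varepsilon)L\big)+C\{z^{-1}+z(L+\ell\log\ell)\}.$$

Integrate against the prior, using the bound $CNz$ for $z<N^{-1/2}$. Everything except the first term on $N^{-1/2}\le z\le1$ contributes $O(\ell\log\ell)=o(\ell\Psi(\ell))$. With $L=t\ell$, the remaining term is
$$\frac\ell\alpha\,E\Big[\sigma\int_0^1\Psi\big(1+(1+\varepsilon)t\ell\big)f_\sigma\big(-N^{(t-1)/2}\big)dt\Big]\sim\frac{(1+\varepsilon)^{1-\gamma}}\alpha\,\frac{c_0\ell\Psi(\ell)}{2-\gamma},$$
by regular variation and dominated convergence. Letting $\varepsilon\to0$ sufficiently slowly proves the upper bound.

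*Lower bound.* Take a Bayes optimal strategy for each $N$. Its Bayes regret is $O(\ell^2)$. Hence the set $\mathcal S_N$ of values of $\sigma$ with conditional Bayes regret at most $\ell^3$ has prior probability tending to one. Every subsequence of horizons has a further subsequence along which almost every $\sigma$ eventually lies in $\mathcal S_N$. It suffices to work along such a subsequence.

Fix such a $\sigma$ and $t\in(0,1)$. Put $z=N^{(t-1)/2}$ and $\theta=(-z\sigma,\sigma)$. The slopes in $[\varepsilon z\sigma/20,\varepsilon z\sigma/10]$ have conditional prior probability at least $cz$. So one of them has regret at most $C\ell^3/z$.

Lemma 1 therefore applies with $L=t\ell$. The calculation (5) is valid for every $\gamma<1$, and it gives
$$R_N(\theta)\ge\big(1-(4\varepsilon)^{1-\gamma}-o(1)\big)\frac{2\sigma}z\Psi(t\ell).$$
Since $2\,dz/z=\ell\,dt$, Fatou's lemma yields
$$\liminf\frac{\mathcal R_N}{\ell\Psi(\ell)}\ge\big(1-(4\varepsilon)^{1-\gamma}\big)\,c_0\int_0^1t^{1-\gamma}dt.$$
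Let $\varepsilon\to0$. □
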